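# Decentralized Inexact Acceleration for Non-Convex Networks: The Exact Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds a network needs to make a partially separable non-convex objective nearly stationary, when the guarantee may not depend on the size of the network. The losses have Lipschitz gradients and Hessians, and stationarity is measured by the $q$-th power mean of the gradient norms at the nodes. Accuracy $\epsilon$ takes $\Theta(\epsilon^{-7/4})$ rounds for $1\le q\le 3/2$ and $\Theta(\epsilon^{-1-q/2})$ rounds for $3/2\le q\le2$. No such guarantee exists for $q>2$. The upper bound is attained by a single-loop momentum method in which each node applies a nonlinear drag to its own velocity. It uses no restarts or global sums, and arbitrary gradient errors are amplified by only a constant factor. The lower bound uses no oracle model. It holds for every randomized decentralized algorithm, even if nodes exchange entire loss functions and have unlimited computing power.

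## I. Introduction

Cooperative localization, state estimation and network resource allocation lead to objectives that are sums of local losses, each involving one node and its neighbors. The losses are often non-convex, the gradients are inexact, and the network may be too large for any global coordination. The main cost of an algorithm is then its number of communication rounds, which should not grow with the number of nodes.

Kumar, Rajawat and Palomar [1] studied this setting by combining ADMM with successive convex approximation (SCA). They give a bound $\mathcal O(E_T+1/T)$ on the squared stationarity residual after $T$ iterations, where $E_T$ is the average squared gradient error. This corresponds to $\epsilon^{-2}$ rounds for accuracy $\epsilon$. Related methods appear in [2]–[4]. The order of the bound in [1] is the same for every surrogate, so it leaves open whether better updates or richer messages can save rounds.

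In centralized optimization, a Lipschitz Hessian reduces the cost to $\epsilon^{-7/4}$ gradients [5]–[7] or $\epsilon^{-3/2}$ regularized Newton steps [10]. These results do not transfer to large networks. Restart tests and Newton steps are global operations. Moreover, with $K$ nodes, an initial gap of order $K$ and a target $\|\nabla F\|\le\sqrt K\epsilon$, the accelerated bound is $K^{1/8}\epsilon^{-7/4}$. This is worse than gradient descent once $K>\epsilon^{-2}$. The available lower bounds [11]–[13] restrict how an algorithm may access the losses, so they do not apply to nodes that transmit whole functions.

This paper settles the question up to constant factors. Our contributions are the following.

- We propose the **D**ecentralized **R**obust **A**ccelerated **G**radient method (DRAG). For every $q<2$ it improves on $\epsilon^{-2}$, uniformly over all networks of bounded degree.
- We show that gradient errors, from any source, enter its guarantee only through their mean size.
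- We prove a matching lower bound for all decentralized algorithms. In the worst case, neither Hessians nor richer surrogates nor exact local minimization can save more than a constant factor.
- We identify a transition at $q=3/2$. The exponent is $7/4$ below it, and rises linearly above it to the value $2$ obtained in [1].

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a vector $x$ with one block $x_j$ per node, $\|x\|_q^q:=\sum_j\|x_j\|^q$. The exponent conjugate to $q$ is $p$, so that $1/p+1/q=1$. The entrywise product is $\odot$. The letters $c,C$ denote positive absolute constants whose values may change, and a subscript indicates dependence on a parameter.

## II. Problem Formulation

Consider an undirected graph on $K$ nodes, and let $\mathcal N_k$ consist of node $k$ and its neighbors. Node $k$ owns a finite-dimensional block $z_k$ and knows a loss $g_k$. Starting from $z=0$, the network seeks a stationary point of
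$$F(z)=\sum_{k=1}^K g_k(z_{\mathcal N_k}).\tag{1}$$
This is the smooth unconstrained case of the fully decentralized problem in [1]. Smooth nodal regularizers are included in the $g_k$.

**A1.** $|\mathcal N_k|\le d$ for all $k$.

**A2.** Each $g_k$ is twice differentiable, $\|\nabla^2g_k\|\le L$, and $\nabla^2g_k$ is $M$-Lipschitz.

**A3.** $F(0)-\inf F\le K\Delta$.

Replacing $F(z)$ by $M^2L^{-3}F(Lz/M)$, we assume from now on that $L=M=1$.

*1) Stationarity measure.* For $q\ge1$, let
$$\mathcal R_q(z):=\Big(\frac1K\sum_{j=1}^K\|\nabla_jF(z)\|^q\Big)^{1/q}.$$
Thus $\mathcal R_1$ is the average residual of a node and $\mathcal R_2$ is the normalized Euclidean residual. The measure is non-decreasing in $q$. We write $\bar q:=\max\{q,3/2\}$.

*2) Decentralized algorithms.* A *$T$-round algorithm* is any rule under which the output $\hat z_j$ of node $j$ depends only on a shared random seed and on the functions $g_k$ held within distance $T$ of $j$. The rule may be tailored to the graph, the block dimensions and the parameters above. This is the LOCAL model [14], which places no limit on message size or computation.

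Let $T_q(\epsilon,\Delta)$ be the least $T$ with the following property. On every graph satisfying A1, and for all block dimensions, some $T$-round algorithm achieves $\mathbb E\,\mathcal R_q(\hat z)\le\epsilon$ on every instance satisfying A2–A3.

## III. Decentralized Robust Accelerated Gradient Method (DRAG)

### A. Update rule

Fix $q\in[3/2,2]$, so that $p\in[2,3]$. Fix an integer $\theta\ge1$ and put $\mu=4d^2+2$. Starting from $z^0=v^0=0$, the updates are
$$y^t=z^t+\tfrac12v^t,\tag{2a}$$
$$v_j^{t+1}=\arg\min_v\ \langle\nabla_jF(y^t)+e_j^t,v\rangle+\frac d2\|v-v_j^t\|^2+\frac{\|v\|^2}{2\theta}+\frac{\mu\theta^{p-1}}{p}\|v\|^p,\tag{2b}$$
$$z^{t+1}=z^t+v^{t+1}.\tag{2c}$$
Step (2b) minimizes a linear surrogate plus an inertia term and two drag terms. The last term slows a node that moves quickly, while its neighbors keep their momentum. The errors $e_j^t$ are arbitrary, and their mean size is
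$$E_T:=\frac1{KT}\sum_{t=0}^{T-1}\|e^t\|_q^q .$$

After $T\ge2\theta$ iterations, the output is the window average
$$\hat z=\frac1\theta\sum_{t=\tau}^{\tau+\theta-1}y^t.\tag{3}$$
The index $\tau$ is uniform on $\{0,\dots,T-\theta\}$, common to all nodes, and independent of the errors.

### B. Connections to existing works

- Averaging momentum iterates, and controlling the result through Hessian continuity, comes from Li and Lin [6] and Marumo and Takeda [7]. The latter treat Hölder continuous Hessians, and their exponents coincide with ours when the Hölder exponent is $p-2$. Both methods use global restarts. Restart-free guarantees are known in continuous time [8] and with randomized parameters [9]. All of these concern the Euclidean norm.
- Nonlinear damping has been studied by Attouch, Boţ and Csetnek [15], and cubic regularization by Nesterov and Polyak [10]. Here the drag acts separately at each node, with an exponent dual to that of the stationarity measure. This is what removes $K$ from the bound.
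- Carmon et al. [12] proved the lower bound $\epsilon^{-12/7}$ for deterministic first-order methods, and Zhou [13] improved it to $\epsilon^{-7/4}$ with a chain of blocks. Lemma 3 below is a variant of the chain lemma in [12]. Sun and Hong [11] treat first-order consensus methods. In these constructions, knowing the losses makes the problem easy.
- Balliu et al. [16] study discrete potential problems in the LOCAL model, with round bounds that depend on the network size. Our layered instances borrow an idea from spatially coupled codes [17], in which decoding spreads outward from a known boundary.

## IV. Implementation in Distributed Topologies

**Algorithm 1: DRAG at node $k$**

1. Set $z_k^0=v_k^0=0$.
2. For $t=0,\dots,T-1$:
   - Send $y_k^t$ to the neighbors.
   - Evaluate $\nabla g_k(y^t_{\mathcal N_k})$, possibly inexactly, and send its $j$-th block to each $j\in\mathcal N_k$.
   - Add the received blocks and apply (2b)–(2c).
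3. Output the $k$-th block of (3).

The implementation has the following features.

- Each iteration takes two rounds and one local gradient evaluation.
- Step (2b) reduces to a monotone scalar equation. For $q=3/2$ it has the closed form $v_j^{t+1}=2w/\big(b+\sqrt{b^2+4\mu\theta^2\|w\|}\big)$, where $b=d+1/\theta$ and $w=dv_j^t-\nabla_jF(y^t)-e_j^t$.
- No parameter depends on $K$, the diameter or a spectral gap. The index $\tau$ can be drawn beforehand.
- A common clock is unnecessary, because each node can wait for the messages carrying its current iteration number. Bounded delays multiply the running time by at most the delay bound and leave the iterates unchanged.

## V. Convergence Analysis

### A. Preliminaries

Let $p\in[2,3]$. Assumptions A1–A2 give $\|\nabla^2F\|\le d$ and
$$\|\nabla^2g_k(x)-\nabla^2g_k(x')\|\le\min\{2,\|x-x'\|\}\le2\|x-x'\|^{p-2}.\tag{4}$$
Each neighborhood has at most $d$ nodes and each node lies in at most $d$ neighborhoods. Hence
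$$\sum_k\|x_{\mathcal N_k}\|^p\le d^2\|x\|_p^p.\tag{5}$$

### B. Main results and proofs

**Theorem 1.** *Assume A1–A3. Let $q\in[3/2,2]$, $0<\epsilon\le1$, $\theta=\lceil\epsilon^{q/2-1}\rceil$ and $T\ge\theta\max\{2,\Delta\epsilon^{-q}\}$. For every error sequence, DRAG satisfies*
$$\mathbb E_\tau\,\mathcal R_q(\hat z)^q\le C_d\,(\epsilon^q+E_T).$$

**Theorem 2.** *There is an absolute constant $d_0$, and for each $q\in[1,2]$ a constant $c_q>0$, such that the following holds. Let $\epsilon\le c_q$, $\Delta\ge\epsilon^{\bar q}/c_q$ and*
$$T\le c_q\,\Delta\,\epsilon^{-1-\bar q/2}.$$
*Then there is a network satisfying A1 with $d=d_0$ on which every $T$-round algorithm has $\mathbb E\,\mathcal R_q(\hat z)>\epsilon$ for some instance satisfying A2–A3. For $q>2$, the same conclusion holds for every $T$ and all $\epsilon,\Delta>0$.*

Applying Theorem 1 with exponent $\bar q$, exact gradients and a constant multiple of $\epsilon$ gives the matching upper bound.

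**Corollary 1.** *Fix $q\ge1$ and $d\ge d_0$. For $\epsilon$ and $\Delta$ as in Theorem 2,*
$$T_q(\epsilon,\Delta)=\begin{cases}\Theta(\Delta\,\epsilon^{-7/4}),&1\le q\le3/2,\\ \Theta(\Delta\,\epsilon^{-1-q/2}),&3/2\le q\le2,\\ \infty,&q>2.\end{cases}$$

In the original units, the finite cases read
$$T_q=\Theta\bigg(\frac{L\Delta}{\epsilon^2}\Big(\frac{M\epsilon}{L^2}\Big)^{1-\bar q/2}\bigg).$$

For fixed $\Delta$, Theorem 1 bounds $\mathbb E\,\mathcal R_q^q$ by $\mathcal O(E_T+T^{-2q/(q+2)})$, which at $q=2$ is the form obtained in [1]. The term $E_T$ is unavoidable. With errors of size $\delta$, the losses $\frac12(z_k-\delta)^2$ and $\frac12(z_k+\delta)^2$ can return identical gradients, and no output has expected residual below $\delta$ for both.

Theorem 1 rests on two lemmas, valid for $q\in[3/2,2]$ and every integer $\theta\ge1$. The first bounds the total dissipation. The second converts dissipation into stationarity. Put $B:=\theta\Delta/T+E_T$.

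**Lemma 1.** *The iterates satisfy $\sum_{t=1}^T\big(\|v^t\|^2+\|\theta v^t\|_p^p\big)\le KTB$.*

**Lemma 2.** *If $T\ge2\theta$, then $\nabla F(\hat z)=w'+w''$, where*
$$\mathbb E_\tau\|w'\|^2\le C_dKB/\theta^2,\qquad\mathbb E_\tau\|w''\|_q^q\le C_dKB.$$

Both lemmas and Theorem 1 are proved in Appendix A.

### C. The hard instances

The construction for Theorem 2 has four steps. We start with a scalar chain that cannot be nearly stationary if it ends near zero. We replace each coordinate by a layer of variables on an expander. We then join consecutive layers by long linear delay lines. Finally, random signs prevent the nodes from learning in which direction the last layer should move.

*1) The chain.* Let $\psi=\tanh$. Fix an even $C^\infty$ function $\chi$ such that $\chi'(s)=s$ on $[0,1]$, $0\le\chi'(s)\le s$ on $[1,2]$, and $\chi'=0$ on $[2,\infty)$. Put
$$f(s)=3\psi(s)^2\psi'(s)+\chi'(s)-s.$$
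Then $f\ge0$ on $(-\infty,1]$ and $|f(s)|\le3|s|$ on $[-1,1]$. There is also a constant $f_0\in(0,1]$ such that $f\ge f_0$ on $(-\infty,-\frac14]\cup[\frac14,1]$.

**Lemma 3.** *Given $m_0,\dots,m_N\in\mathbb R$, set $m_{-1}=1$, $m_{N+1}=m_N$ and $\varrho_n=2m_n-m_{n-1}-m_{n+1}-f(m_n)$. For an absolute constant $c_0>0$,*
$$|m_N|+\max_{0\le n\le N}|\varrho_n|\ge c_0.$$

*2) The layers.* We use the following theorem of Lubotzky, Phillips and Sarnak [18]. Let $P\equiv1\pmod4$ and $P'\equiv1\pmod{4P}$ be primes. Then $\Gamma=\mathrm{PSL}_2(\mathbb F_{P'})$ has a generating set of $(P+1)/2$ pairs of mutually inverse elements whose $(P+1)$-regular Cayley graph has girth at least $2\log_PP'$. Its adjacency operator has norm at most $2\sqrt P$ on functions of mean zero.

The prime $P$ will be an absolute constant. By Dirichlet's theorem, the girth can be made arbitrarily large.

Set aside one pair $u,u^{-1}$ of generators, and let $S$ be the set of the remaining ones. For $x:\Gamma\to\mathbb R$, let $\operatorname{av}x$ be its average and define
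$$(Ax)(\gamma)=\frac1{|S|}\sum_{s\in S}x(\gamma s).$$
The operator $A$ is symmetric. On functions of mean zero its norm is at most $\lambda:=(2\sqrt P+2)/(P-1)$. Since $3$ divides $|\Gamma|$, we may also fix $\omega\in\Gamma$ of order three.

Let $N,\ell\ge2$ be integers. For layers $x_0,\dots,x_N:\Gamma\to\mathbb R$, put $X_n=Ax_n$ and
$$\Phi_0(x)=\frac12\sum_\gamma(x_0(\gamma)-1)^2+\sum_{n,\gamma}\Big[\frac{x_n(\gamma)^2}2-\chi(X_n(\gamma))-\prod_{i=0}^2\psi(X_n(\omega^i\gamma))\Big],$$
$$\Phi(x)=\Phi_0(x)+\frac12\sum_{n=1}^N\sum_\gamma\big(x_n(\gamma u^\ell)-x_{n-1}(\gamma)\big)^2.$$
Write $r_n(\gamma)=\partial\Phi/\partial x_n(\gamma)$, and define
$$m_n=\operatorname{av}x_n,\qquad D=\max_n\operatorname{av}|x_n-m_n|,\qquad\eta=\max_n\operatorname{av}|r_n|.$$

**Lemma 4.** *There is a constant $C_1$, independent of $P$ and of all other parameters, such that every $x$ satisfies*
$$D\le C_1(\lambda+\eta),\qquad c_0\le|m_N|+C_1(\lambda+\eta).$$

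We now fix $P$ so that $\lambda\le c_0/(4C_1)$.

*3) The network and its delay lines.* Let $\mathcal T$ be the complete binary tree of depth $h\ge0$. The nodes of the network are the pairs $(\gamma,a)\in\Gamma\times\mathcal T$. We say that $(\gamma,a)$ *lies over* $\gamma$, and we identify $\gamma$ with the root over it. The edges are:

- the edges of each copy of $\mathcal T$;
- $(\gamma,a)\sim(\gamma u,a)$ for every leaf $a$;
- $\gamma\sim\omega^i\gamma s$ between roots, for $s\in S$ and $i=0,1,2$.

The degrees are bounded by an absolute constant, and $K=(2^{h+1}-1)|\Gamma|$. The root $\gamma$ stores $x_0(\gamma),\dots,x_N(\gamma)$.

A *line* is a graph made of two copies of $\mathcal T$, with corresponding leaves joined by paths of $\ell$ edges. Its two roots are its *terminals*. For each $1\le n\le N$ and each $\gamma$, take one line, said to be of *stage* $n$, with terminal variables $x_{n-1}(\gamma)$ and $x_n(\gamma u^\ell)$. Every other vertex of the line carries a new scalar variable. The two trees are stored at the corresponding nodes over $\gamma$ and $\gamma u^\ell$. The $i$-th interior vertex of the path from leaf $a$ is stored at $(\gamma u^i,a)$.

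Choose $\beta\in(0,1]$ and $\phi_*\in(0,\beta^h]$. Give a tree vertex $b$ of depth $j$ the gain $\phi_b=\beta^j$, and give interior path vertices the gain $\phi_*$. A line with variables $\xi_b$ has energy
$$Q=\frac12\sum_{\text{edges }bb'}\min\{\phi_b,\phi_{b'}\}^2\Big(\frac{\xi_b}{\phi_b}-\frac{\xi_{b'}}{\phi_{b'}}\Big)^2.$$
Let $\xi$ collect all layer and line variables, and define
$$F_0(\xi)=\kappa\,\Phi_0(x)+\sum_{\text{lines}}Q,\qquad\frac1\kappa=2\sum_{j=1}^h(2\beta^2)^{-j}+\frac{\ell}{2^h\phi_*^2}.\tag{6}$$
The terms of $\Phi_0$ indexed by $\gamma$ belong to the loss of root $\gamma$. Each edge term belongs to a node that stores one of its two variables. Thus $F_0$ has the form (1).

Finally, let $\Lambda$ be the $\ell_p$-norm of the function on $\mathcal T$ whose value at depth $j$ is $2\beta^j+\sqrt{2\ell}\,\phi_*\mathbf 1\{j=h\}$.

**Lemma 5.** *We have $F_0(0)-\inf F_0\le C\kappa N|\Gamma|$. For every $\xi$ and $q\in[1,2]$, the residual of $F_0$ satisfies*
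$$\kappa\,\eta\le\Lambda\,2^{(h+1)/q}\,\mathcal R_q(\xi).$$

*4) The hidden signs.* Let $\sigma$ consist of independent uniform signs, one for each scalar variable. For an amplitude $\alpha\ge\kappa$, the instance given to the algorithm is
$$F(z)=C_0^{-1}\alpha^2F_0(\sigma\odot z/\alpha).\tag{7}$$

All our parameter choices will have $\kappa\le1$. Each term of $F_0$ involves boundedly many scalars, and each scalar occurs in boundedly many terms. The quadratic terms have bounded coefficients. The other terms have second and third derivatives of size $\mathcal O(\kappa)$. Hence the losses in (7) have second and third derivatives of operator norm at most $C/C_0$ and $C\kappa/(C_0\alpha)$, whatever the block dimensions. A large absolute constant $C_0$ therefore ensures A2.

**Lemma 6.** *Let $T\le N\ell-2$, and let the girth of the Cayley graph exceed $6T+6$. Let $\hat z$ be the output of a $T$-round algorithm on (7). At the point $\xi=\sigma\odot\hat z/\alpha$,*
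$$\mathbb E|m_N|\le\mathbb E D.$$

Lemmas 3 and 4 are proved in Appendix B, Lemmas 5 and 6 in Appendix C, and Theorem 2 in Appendix D.

*Remark 1.* For $3/2\le q\le2$ the proof takes $\alpha=1$. Every derivative of order at least two is then bounded by a constant depending only on its order. In this range, no additional smoothness can improve the exponent.

*Remark 2.* The networks are exponentially large in $T$, but this is needed only against unrestricted algorithms. Consider a zero-respecting first-order method [12], which changes only coordinates where it has seen a non-zero partial derivative. Take $\Gamma$ trivial, with $A$, $u$ and $\omega$ equal to the identity. Each gradient evaluation advances the support by at most one edge of a line, so $x_N=0$ after fewer than $N\ell$ evaluations. Lemma 3 gives $\eta\ge c_0$, and Lemma 5 is unchanged. For $q\in[1,2]$, the same lower bound therefore holds for these methods, even centralized ones, on a tree with $\mathcal O(\epsilon^{-q})$ nodes.

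## VI. Conclusion

We have determined the size-independent round complexity of smooth partially separable non-convex optimization with Lipschitz Hessians, for every power mean of order $q\ge1$. The rate in [1] is optimal for the mean-square residual and can be improved for every smaller $q$. Momentum with a nodewise drag is optimal among all decentralized algorithms and tolerates arbitrary gradient errors.

The analysis does not cover the constraints and non-smooth regularizers allowed in [1]. The lower bound uses block dimensions that grow polynomially in $1/\epsilon$, and the complexity for blocks of fixed dimension is not determined here.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

The optimality condition of (2b) is
$$\nabla F(y^t)+d(v^{t+1}-v^t)=-\theta^{-1}v^{t+1}-\mu U^{t+1}-e^t,\tag{8}$$
where $U_j^t=\|\theta v_j^t\|^{p-2}\theta v_j^t$. Since $(p-1)q=p$, we have $\|U^t\|_q^q=\|\theta v^t\|_p^p$.

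*Proof of Lemma 1.* Put $H^t=\nabla^2F(z^t)$ and
$$V^t=F(z^t)-\tfrac14\langle v^t,H^tv^t\rangle+\tfrac d2\|v^t\|^2.$$
Then $V^0=F(0)$, and $V^t\ge\inf F$ because $\|H^t\|\le d$.

Write $a=v^t$ and $b=v^{t+1}$. Apply (4) to each $g_k$ and sum using (5). This gives
$$F(z^{t+1})-F(z^t)\le\langle\nabla F(z^t),b\rangle+\tfrac12\langle b,H^tb\rangle+d^2\|b\|_p^p,$$
$$\langle\nabla F(z^t),b\rangle\le\langle\nabla F(y^t),b\rangle-\tfrac12\langle a,H^tb\rangle+d^2\big(\|a\|_p^p+\|b\|_p^p\big),$$
$$-\tfrac14\langle b,H^{t+1}b\rangle\le-\tfrac14\langle b,H^tb\rangle+d^2\|b\|_p^p.$$
The second inequality also uses $s^{p-1}s'\le s^p+s'^p$ for $s,s'\ge0$.

In the resulting bound on $V^{t+1}-V^t$, the Hessian terms add up to
$$\tfrac14\langle b-a,H^t(b-a)\rangle\le\tfrac d2\|b-a\|^2.$$
Since $\|b\|^2-\|a\|^2+\|b-a\|^2=2\langle b-a,b\rangle$, we obtain
$$V^{t+1}-V^t\le\langle\nabla F(y^t)+d(b-a),b\rangle+d^2\big(\|a\|_p^p+3\|b\|_p^p\big).$$
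Multiply by $\theta$ and substitute (8). Young's inequality gives $|\langle e^t,\theta b\rangle|\le\|e^t\|_q^q+\|\theta b\|_p^p$, and $\theta\le\theta^p$. Therefore
$$\theta(V^{t+1}-V^t)\le-\|b\|^2-(\mu-1-3d^2)\|\theta b\|_p^p+d^2\|\theta a\|_p^p+\|e^t\|_q^q.$$
Sum over $t=0,\dots,T-1$. The lemma follows from $v^0=0$, $\mu-1-4d^2=1$ and $V^0-V^T\le K\Delta$. ∎

*Proof of Lemma 2.* Let $W=\{\tau,\dots,\tau+\theta-1\}$, and let a bar denote the average over $t\in W$. Averaging (8) gives $\nabla F(\hat z)=w'+w''$ with
$$w'=-\frac d\theta\big(v^{\tau+\theta}-v^\tau\big)-\frac1\theta\,\overline{v^{t+1}},\qquad w''=-\mu\,\overline{U^{t+1}}-\overline{e^t}+G,$$
where $G=\nabla F(\hat z)-\overline{\nabla F(y^t)}$.

To bound $G$, put $G^{(k)}=\nabla g_k(\hat z)-\overline{\nabla g_k(y^t)}$ and expand $\nabla g_k$ around $\hat z$. The linear terms average to zero, so (4) yields
$$\|G^{(k)}\|\le2\max_{t\in W}\|(y^t-\hat z)_{\mathcal N_k}\|^{p-1}\le2\Big(2\sum_{t\in W}\|v^t_{\mathcal N_k}\|\Big)^{p-1}.$$
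By Jensen's inequality, $\|G^{(k)}\|^q\le C\,\overline{\|\theta v^t_{\mathcal N_k}\|^p}$. Each block of $G$ is a sum of blocks of at most $d$ of the $G^{(k)}$. With (5), this gives $\|G\|_q^q\le C_d\,\overline{\|\theta v^t\|_p^p}$.

The index $\tau$ is uniform on at least $T/2$ values. Convexity of the norms now gives
$$\mathbb E_\tau\|w'\|^2\le\frac{C_d}{\theta^2T}\sum_{t=1}^T\|v^t\|^2,\qquad\mathbb E_\tau\|w''\|_q^q\le\frac{C_d}T\sum_{t=1}^T\big(\|\theta v^t\|_p^p+\|e^{t-1}\|_q^q\big).$$
Lemma 1 completes the proof. ∎

*Proof of Theorem 1.* Since $q\le2$, Lemma 2 and Jensen's inequality give
$$\mathbb E_\tau\,\mathcal R_q(\hat z)^q\le C_d\big((B/\theta^2)^{q/2}+B\big).$$
The choice of $\theta$ gives $\theta^{-2}\le\epsilon^{2-q}$, so
$$(B/\theta^2)^{q/2}\le B^{q/2}(\epsilon^q)^{1-q/2}\le B+\epsilon^q.$$
The choice of $T$ gives $B\le\epsilon^q+E_T$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

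*Proof of Lemma 3.* Let $J=\lceil2/f_0\rceil+2$ and $c_0=f_0/(12J)$, and suppose the claim fails. Extend the sequence by $m_n=m_N$ for $n>N$, so that $\varrho_n=-f(m_N)$ for those $n$. Then $|\varrho_n|\le f_0/(4J)$ for all $n\ge0$. The slopes $b_n=m_{n+1}-m_n$ are eventually zero and satisfy
$$b_n=b_{n-1}-f(m_n)-\varrho_n.\tag{9}$$

Let $n_0\ge-1$ be the last index with $m_{n_0}\ge1$. Then $b_{n_0}<0$, and $f(m_n)\ge0$ for all $n>n_0$. If $m_{n_0+1}<\frac14$, then $b_{n_0}<-\frac34$. Otherwise (9) gives $b_{n_0+1}\le-f_0/2$. In either case there is a last index $n_1\ge n_0$ with $b_{n_1}\le-f_0/2$.

By (9), $b_{n_1+i}\le-f_0/4$ for $1\le i\le J$. Hence
$$m_{n_1+1}-m_{n_1+J}\ge(J-1)f_0/4>\tfrac12.$$
One of $m_{n_1+1},\dots,m_{n_1+J}$ therefore lies outside $(-\frac14,\frac14)$. It is less than $1$, so $f\ge f_0$ there. Summing (9) gives
$$b_{n_1+J}\le b_{n_1}-f_0+f_0/4<b_{n_1},$$
which contradicts the choice of $n_1$. ∎

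*Proof of Lemma 4.* Define
$$Y_n(\gamma)=\chi'(X_n(\gamma))+3\psi'(X_n(\gamma))\,\psi(X_n(\omega\gamma))\,\psi(X_n(\omega^2\gamma)).$$
Then $|Y_n|\le5$. With $x_{-1}\equiv1$, differentiation gives, for $n<N$,
$$r_n(\gamma)=3x_n(\gamma)-x_{n-1}(\gamma u^{-\ell})-x_{n+1}(\gamma u^\ell)-(AY_n)(\gamma).\tag{10}$$
For $n=N$, the coefficient $3$ becomes $2$ and the term $x_{n+1}$ is absent.

Choose $n$ attaining the maximum in $D$, and subtract from (10) its average. The spectral bound and the Cauchy–Schwarz inequality give $\operatorname{av}|AY_n-\operatorname{av}Y_n|\le5\lambda$. The triangle inequality then gives $3D\le2D+5\lambda+2\eta$ if $n<N$, and $2D\le D+5\lambda+2\eta$ if $n=N$. In both cases,
$$D\le5\lambda+2\eta.$$

For every $n$, the averaging property of $A$ gives $\operatorname{av}|X_n-m_n|\le D$. The expression defining $Y_n$ is Lipschitz in its three arguments, and it equals $f(m_n)+m_n$ when all three equal $m_n$. Thus
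$$|\operatorname{av}Y_n-f(m_n)-m_n|\le CD.$$
Averaging (10) now gives $|\varrho_n|\le\eta+CD$ for $0\le n\le N$. The second claim follows from Lemma 3. ∎

## Appendix C: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* In the variables $\xi_b/\phi_b$, the energy $Q$ is that of a resistor network. Each of the two trees has $2^j$ edges of conductance $\beta^{2j}$ at depth $j$. There are $2^h$ paths, each with $\ell$ edges of conductance $\phi_*^2$. By symmetry and the series law, the effective conductance between the terminals is the number $\kappa$ in (6).

Minimizing $F_0$ over the line variables therefore gives $\kappa\Phi(x)$, and $F_0(0)=\kappa\Phi(0)$. Since $\chi$ and $\psi$ are bounded, $\Phi(0)-\inf\Phi\le CN|\Gamma|$. This proves the first claim.

Next consider a line with terminals $o,o'$. Let $\pi$ be its harmonic potential with $\pi_o=1$ and $\pi_{o'}=0$, so that $0\le\pi\le1$. Let $\mathcal L$ be the weighted Laplacian of the line. The vector $\mathcal L\pi$ equals $\kappa$ at $o$, $-\kappa$ at $o'$ and zero elsewhere. For every $\xi$, it follows that
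$$\sum_b\pi_b\phi_b\frac{\partial Q}{\partial\xi_b}=\langle\pi,\mathcal L(\xi/\phi)\rangle=\kappa(\xi_o-\xi_{o'}).$$
Apply this identity to the at most two lines that have $x_n(\gamma)$ as a terminal. We obtain
$$\kappa|r_n(\gamma)|\le\Big|\frac{\partial F_0}{\partial x_n(\gamma)}\Big|+\sum_b\phi_b\Big|\frac{\partial F_0}{\partial\xi_b}\Big|,$$
where $b$ runs over the non-terminal vertices of those lines.

Sum over $\gamma$. Each line of stage $n$ or $n+1$ is counted once. Among the variables involved, a node of depth $j$ stores at most four tree variables, each of gain $\beta^j$. A leaf also stores at most $2\ell$ path variables, each of gain $\phi_*$. Applying the Cauchy–Schwarz inequality within each node gives
$$\kappa\operatorname{av}|r_n|\le\frac1{|\Gamma|}\sum_k\big(2\beta^{j(k)}+\sqrt{2\ell}\,\phi_*\mathbf 1\{j(k)=h\}\big)\|\nabla_kF_0\|,$$
where $j(k)$ is the depth of node $k$. By Hölder's inequality, the right side is at most $\Lambda(K/|\Gamma|)^{1/q}\mathcal R_q(\xi)$. This bound does not depend on $n$, and $K/|\Gamma|<2^{h+1}$. ∎

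*Proof of Lemma 6.* Fix $\gamma$, and let $\mathcal B$ be the ball of radius $T+1$ around $\gamma$ in the Cayley graph. By the girth assumption, $\mathcal B$ induces a tree.

We first show that $\mathcal B$, $\omega\mathcal B$ and $\omega^2\mathcal B$ are disjoint. Left multiplication by $\omega$ is a graph automorphism of order three with no fixed vertex. A shortest path from $\gamma$ to $\omega\gamma$ and its two translates form a connected invariant subgraph. This subgraph contains a cycle, because an automorphism of order three of a finite tree fixes a central vertex. Hence $3\operatorname{dist}(\gamma,\omega\gamma)>6T+6$, which gives disjointness.

For $\gamma'\in\mathcal B$, let $\nu(\gamma')$ be the number of $u$-steps minus the number of $u^{-1}$-steps on the path in $\mathcal B$ from $\gamma$ to $\gamma'$. Extend this by $\nu(\omega^i\gamma')=\nu(\gamma')$. Then $|\nu|\le T+1$.

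Assign a *level* to each scalar variable. The variables of layer $n$ have level $n\ell$. In a line of stage $n$, the first tree has level $(n-1)\ell$, the $i$-th interior path vertices have level $(n-1)\ell+i$, and the second tree has level $n\ell$.

Let $\Sigma$ be the set of variables that lie over some $\gamma'\in\mathcal B\cup\omega^2\mathcal B$ and have level $N\ell+\nu(\gamma')$. It contains $x_N(\gamma)$ but not $x_N(\omega\gamma)$.

Consider any loss held within network distance $T$ of $\gamma$ or $\omega\gamma$. Its node lies over a Cayley ball of radius $T$ around one of $\gamma,\omega\gamma,\omega^2\gamma$. Reversing the signs on $\Sigma$ leaves each of its terms unchanged:

- The two variables of an edge term lie over the same translate of $\mathcal B$ and have the same value of level minus $\nu$. Both are reversed or neither is.
- A term $(x_0(\gamma')-1)^2$ involves level $0$, whereas $\Sigma$ contains only levels of at least $N\ell-T-1\ge1$.
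- Steps in $S$ preserve $\nu$, so each average $X_n(\gamma')$ is either negated or unchanged. The squares and $\chi$ are even.
- Of the three averages $X_n(\omega^i\gamma')$, either none or exactly two are negated. Since $\psi$ is odd, the product term is unchanged.

For each value of the seed, the outputs at $\gamma$ and $\omega\gamma$ are therefore unaffected by this reversal. In the point $\xi=\sigma\odot\hat z/\alpha$, the reversal negates $x_N(\gamma)$ and preserves $x_N(\omega\gamma)$. It also preserves the law of $\sigma$. Consequently,
$$\mathbb E\,|x_N(\gamma)+x_N(\omega\gamma)|=\mathbb E\,|x_N(\gamma)-x_N(\omega\gamma)|.$$
Average over $\gamma$. The left side becomes at least $2\,\mathbb E|m_N|$, and the right side at most $2\,\mathbb ED$. ∎

## Appendix D: Proof of Theorem 2

Let $T\le N\ell-2$, and choose $P'$ so that the girth exceeds $6T+6$. Lemmas 4 and 6 give $c_0\le2C_1(\lambda+\mathbb E\eta)$. By the choice of $P$, this implies $\mathbb E\eta\ge c_0/(4C_1)$. Lemma 5 then shows that, on the instance (7), every $T$-round algorithm satisfies
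$$\mathbb E\,\mathcal R_q(\hat z)\ge\frac{c\,\alpha\kappa}{\Lambda\,2^{h/q}},\qquad\text{while}\qquad\frac{F(0)-\inf F}{K}\le\frac{C\alpha^2\kappa N}{2^h}.\tag{11}$$
The expectation includes $\sigma$, so the first bound also holds for some fixed $\sigma$. It remains to choose the parameters. For $q\le2$, the hypotheses on $\epsilon$ and $\Delta$, with $c_q$ small, ensure that the integers chosen below are at least $2$. In particular, $N\ell-2\ge N\ell/2$.

*Case $1\le q<3/2$.* It suffices to treat $q=1$. Take $h=0$, $\beta=1$, $\phi_*=\ell^{-1/2}$ and $\alpha=\kappa$. Then $\kappa=\ell^{-2}$ and $\Lambda\le4$. By (11), the residual is at least $c\ell^{-4}$ and the gap per node is at most $CN\ell^{-6}$.

For a small constant $c'$, take $\ell=\lfloor c'\epsilon^{-1/4}\rfloor$ and $N=\lfloor c'\Delta\ell^6\rfloor$. The residual then exceeds $\epsilon$, A3 holds, and $N\ell\ge c\Delta\epsilon^{-7/4}$.

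*Case $3/2\le q<2$.* Put $\delta=\frac1q-\frac12=\frac12-\frac1p>0$, and take
$$\beta=2^{(\delta-1)/2},\qquad\phi_*=\beta^h,\qquad\ell=\lceil2^{\delta h}\rceil,\qquad\alpha=1.$$
Since $2\beta^2=2^\delta>1$ and $2^h\phi_*^2=2^{\delta h}$, formula (6) gives $1\le1/\kappa\le C_q$. Moreover, $2\beta^p=2^{1/2-p/4}<1$ and $\sqrt\ell\,\phi_*2^{h/p}\le\sqrt2$. Hence
$$\Lambda\le2\Big(\sum_{j\ge0}(2\beta^p)^j\Big)^{1/p}+\sqrt{2\ell}\,\phi_*2^{h/p}\le C_q.$$
By (11), the residual is at least $2^{-h/q}/C_q$ and the gap per node is at most $CN2^{-h}$.

Take the largest $h$ for which this residual bound exceeds $\epsilon$, and take $N=\lfloor c'\Delta2^h\rfloor$. Then A3 holds and $2^h$ is of order $\epsilon^{-q}$. Up to constants depending on $q$,
$$N\ell\asymp\Delta\,\epsilon^{-q(1+\delta)}=\Delta\,\epsilon^{-1-q/2}.$$

*Case $q\ge2$.* Take $h=0$, $\beta=1$, $\ell=2$, $\phi_*=2^{-1/2}$ and $\alpha\ge1$. Then (11) gives $\mathbb E\,\mathcal R_1\ge c\alpha$. Attach to every node a path of $J-1$ new nodes with zero loss. These nodes reveal nothing and create no shortcuts. On the enlarged network, $\mathbb E\,\mathcal R_q\ge c\alpha J^{-1/q}$ and the gap per node is at most $C\alpha^2N/J$.

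For $q=2$, take $\alpha=1$, $J=\lfloor c'\epsilon^{-2}\rfloor$ and $N=\lfloor c'\Delta J\rfloor$. This gives the bound $c\Delta\epsilon^{-2}$.

For $q>2$, take $N=T+2$ and $J=\lceil C\alpha^2N/\Delta\rceil$. Then A3 holds, and $\alpha J^{-1/q}\to\infty$ as $\alpha\to\infty$.

Every network used above satisfies A1 with $d_0=3P+1$. ∎
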